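# Community Exploration: From Logarithmic Bounds to the Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online community exploration problem of Chen, Huang, Chen and Lui, an explorer spends $K$ visits per round on $m$ communities of unknown sizes and is rewarded for each distinct member met. We determine the minimax regret of this problem. For both non-adaptive and adaptive exploration, we give an algorithm whose $T$-round regret is $O(m^{2/3}(nT)^{1/3}+K\ln m)$, where $n=\min\{m,K-m\}$, and we prove that the first term is optimal up to a constant factor. Thus the worst-case regret grows as $T^{1/3}$, and its leading term does not depend on the budget once $K\ge 2m$. The same algorithm removes a factor of order $K^3$ from the original logarithmic bound for non-adaptive exploration, and it has a gap-free logarithmic bound for adaptive exploration.

## 1 Introduction

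Suppose that an advertiser buys $K$ impressions every day, divides them among $m$ websites, and wants to reach many different people each day. She does not know the audience sizes, and user identifiers are reset every night. Her only evidence that an audience is small is a *collision*, that is, the same person appearing twice in one day. Collisions are also exactly what she wants to avoid. How many extra collisions must she suffer while she learns?

Chen et al. [1] formalized this task as the community exploration problem. They showed that greedy methods are optimal when the sizes are known, and they proposed the CLCB algorithm for unknown sizes. Its non-adaptive regret is $O(\sum_i K^3\ln T/\Delta^i_{\min})$, where the $\Delta^i_{\min}$ are reward gaps, and its adaptive regret bound is a sum of inverse squared gaps. These bounds deteriorate when the budget is large or the gaps are small. Later frameworks for combinatorial and adaptive bandits reduce the dependence on the size of an action [3, 4, 5], but their worst-case guarantees grow as $\sqrt T$.

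In this paper, we show that the correct rate is $T^{1/3}$. The reason is that community sizes are integers. A second visit collides with probability $1/d$ in a community of size $d$, and with probability $1/(d+1)$ in one of size $d+1$. Confusing the two costs about $d^{-2}$ per round, and separating them takes about $d^3$ rounds. The resulting loss $\min\{T/d^2,d\}$ peaks at $d=T^{1/3}$. The main work is to attain this rate for arbitrary sizes, with no factor of $K$ or $\ln T$ in front of it.

Our contributions are: (a) an algorithm and a matching lower bound that identify the minimax regret in both versions of the problem; and (b) logarithmic bounds for the same algorithm, whose leading terms carry no factor of the budget.

## 2 Problem Definition

We use the model of [1]. There are $m\ge2$ disjoint communities $C_1,\dots,C_m$ with unknown positive integer sizes $\boldsymbol d=(d_1,\dots,d_m)$. A visit to $C_i$ returns an independent, uniformly random member. In each of $T\ge2$ rounds the learner makes $K>m$ visits, and the reward is the number of distinct members met in that round. Leaving budget unused never helps. The learner knows $m$, $K$ and $T$. We write
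$$\mu_i=1/d_i,\qquad D=\sum_i d_i,\qquad n=\min\{m,K-m\},\qquad \lambda=\min\{1,K/D\}.$$

Let $k_i$ be the number of visits to $C_i$ in a round. In the *non-adaptive* version, the allocation $\boldsymbol k$ is fixed before the round. In the *adaptive* version, each visit may depend on all earlier observations. The regret $\mathrm{Reg}_{\boldsymbol d}(T)$ is the expected loss against the best allocation, or respectively the best adaptive policy, for the true sizes.

As in the main setting of [1], identifiers change between rounds. The learner observes only which visits of the same round returned the same member.

We write $A\lesssim B$ if $A$ is at most an absolute constant times $B$, and $\ln^+x=\max\{0,\ln x\}$.

## 3 Offline Optimization as Item Selection

An *item* $(i,\tau)\in[m]\times[K]$ is the $\tau$-th visit to $C_i$ in a round. We draw the outcomes of all items in advance, including those that will not be played. Let $c_{i,\tau}$ be the number of distinct members among the first $\tau-1$ outcomes of $C_i$. Define
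$$y_{i,\tau}=\begin{cases}\mathbb E[c_{i,\tau}]=d_i\big(1-(1-\mu_i)^{\tau-1}\big)&\text{(non-adaptive)},\\ c_{i,\tau}&\text{(adaptive)},\end{cases}$$
and call $q_{i,\tau}=\mu_iy_{i,\tau}$ the *cost* of the item. In both versions $y_{i,1}=0$ and $y_{i,2}=1$. The increment $y_{i,\tau+1}-y_{i,\tau}$ lies in $[0,1]$, and its mean given the earlier outcomes is $1-q_{i,\tau}$.

Let $S$ be the set of played items, let $S^*$ be a set of $K$ cheapest items, and let $\lambda^*$ be the largest cost in $S^*$. Put
$$\Gamma=\sum_{e\in S}q_e-\sum_{e\in S^*}q_e\in[0,K].$$

**Lemma 1.** *In both versions, the expected number of collisions in a round is $\mathbb E\sum_{e\in S}q_e$, and the regret of the round is $\mathbb E[\Gamma]$. Moreover, $\lambda^*\le\lambda$.*

*Proof.* Whether $(i,\tau)$ is played is decided before its outcome is seen, and the item collides with conditional probability $\mu_ic_{i,\tau}$. In the non-adaptive version $S$ is independent of the outcomes of the round, so $c_{i,\tau}$ may be replaced by its mean. This proves the first claim.

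The reward is $K$ minus the number of collisions. Costs are nondecreasing in $\tau$, so an explorer who knows $\boldsymbol d$ and always takes the cheapest next item pays exactly $\sum_{e\in S^*}q_e$. No policy pays less, which proves the second claim.

Finally, $q_{i,\tau}\le\min\{1,(\tau-1)/d_i\}$. Hence the first $\lceil Kd_i/D\rceil$ items of each $C_i$ cost at most $\lambda$, and there are at least $K$ such items. ∎

The optimality of the greedy methods is known [1, 6]. What we need from Lemma 1 is the quantity $\Gamma$, which lets us treat both versions by one exchange argument.

## 4 Online Learning for Community Exploration

CLCB splits the samples of a round into disjoint pairs and uses an additive confidence radius. We compare each visit with all members already met in the round, use a multiplicative radius, and round the estimated size to an integer. Set
$$\alpha=\max\{1,(nT/m)^{1/3}\},\qquad L=\lceil2400\ln(KT)\rceil,\qquad \rho(x)=10\sqrt{\frac{\ln^+(\alpha^2/x)}{x}}.$$
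The truncated logarithm in $\rho$ is borrowed from the MOSS algorithm [7].

**Algorithm 1: Rounded Size Bound (RSB).** Start with $W_i=X_i=0$. Whenever an item $(i,\tau)$ is played, add $c_{i,\tau}$ to $W_i$, and add $1$ to $X_i$ if the item collides. When $X_i\ge L$, define
$$\tilde d_i=(1+\rho(X_i))\,W_i/X_i,\qquad \bar d_i=\text{an integer nearest to }\tilde d_i .$$
In each round do the following.

1. *Warm-up.* If some $X_i<L$ at the start of the round, give one visit to every community. Split the other $K-m$ visits as evenly as possible among the communities with $X_i<L$.
2. *Greedy exploration.* Otherwise start from $\boldsymbol k=0$. Repeat $K$ times: choose a community $i$ of smallest score and increase $k_i$ by one.
   - Non-adaptive: the score is $1-(1-1/\bar d_i)^{k_i}$, with $0^0=1$. The visits are made after the allocation is complete.
   - Adaptive: the score is $c_{i,k_i+1}/\bar d_i$. Each visit is made at once, and $\bar d_i$ is then recomputed.

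Note that $W_i\ge X_i$, so $\bar d_i\ge1$. Full proofs of the theorems below are in the supplementary materials.

### 4.1 Minimax Regret

**Theorem 1.** *In both versions and for all sizes $\boldsymbol d$, Algorithm 1 satisfies*
$$\mathrm{Reg}_{\boldsymbol d}(T)\lesssim m^{2/3}(nT)^{1/3}+K\ln m .$$

**Theorem 2.** *In both versions, every learning algorithm satisfies*
$$\sup_{\boldsymbol d}\mathrm{Reg}_{\boldsymbol d}(T)\gtrsim\min\{nT,\ m^{2/3}(nT)^{1/3}\}.$$
*In the non-adaptive version the supremum is also at least $(K-m)/2$.*

Hence the minimax regret is $\Theta(m^{2/3}(nT)^{1/3})$ whenever this quantity is at least $K\ln m$. For $K\ge2m$ and every $T\ge2$, the non-adaptive minimax regret lies between constant multiples of $mT^{1/3}+K$ and $mT^{1/3}+K\ln m$.

**Proof idea.** A relative error $\epsilon$ in $\bar d_i$ affects only the items whose cost is within a factor $1+O(\epsilon)$ of $\lambda^*$. If $C_i$ produces about $v$ collisions in a round, these items lose about $\epsilon\sqrt{\mu_iv}+(\epsilon^2+\lambda\epsilon)v$. The error disappears after about $\epsilon^{-2}$ collisions, so a larger budget corrects errors as fast as it magnifies them. Because of rounding, a nonzero error is at least $\mu_i/2$, and this yields the cube root.

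### 4.2 Regret Analysis for the Non-adaptive Version

Following [1], let $\Delta^i_{\min}$ be the smallest positive reward gap of an allocation with $k_i>1$, and let $\Delta_{\min}=\min_i\Delta^i_{\min}$.

**Theorem 3.** *With non-adaptive exploration, Algorithm 1 satisfies*
$$\mathrm{Reg}_{\boldsymbol d}(T)\lesssim\sum_{i=1}^m\Big(1+\min\Big\{d_i,\frac{\lambda}{\Delta^i_{\min}}\Big\}\Big)\ln T+m\min\Big\{\max_id_i,\frac{\lambda}{\Delta_{\min}}\Big\}+K\ln m .$$

We always have $\Delta^i_{\min}\le1$. To see this, start from an optimal allocation and move visits into $C_i$ one at a time until the allocation becomes suboptimal. So the coefficient of $\ln T$ is $O(\sum_i1/\Delta^i_{\min})$. In Theorem 3 of [1] it is $48K\binom{K-m+1}{2}\sum_i1/\Delta^i_{\min}$.

For every $m$ and $K$, there are instances on which our coefficient is optimal. Call an algorithm *consistent* if its regret is $T^{o(1)}$ on every fixed instance.

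**Theorem 4.** *Let $d\ge110$ be an integer and $\boldsymbol d=(d,\dots,d,(K-m)(d+1))$. Every consistent non-adaptive algorithm has*
$$\liminf_{T\to\infty}\mathrm{Reg}_{\boldsymbol d}(T)/\ln T\ge(m-1)d/121 .$$
*On this instance the coefficient of $\ln T$ in Theorem 3 is $O(md)$.*

### 4.3 Regret Analysis for the Adaptive Version

**Theorem 5.** *With adaptive exploration, Algorithm 1 satisfies*
$$\mathrm{Reg}_{\boldsymbol d}(T)\lesssim D\ln T+Dm/n+K\ln m .$$

In Theorem 5 of [1], the coefficient of $\ln T$ is a sum of up to $m(K-m)$ terms, each containing an inverse squared gap. Here it depends only on the total population.

**Discussion.** We have not optimized the constants, and those in Algorithm 1 are large. If identifiers persist across rounds, which is the full information setting of [1], our upper bounds still hold, but our lower bounds do not apply.

## 5 Related Work

The closest work is [1], from which we take the model and the plan of feeding optimistic collision estimates to a greedy method. Liu et al. [2] generalize the non-adaptive problem to random walks on multi-layered networks and prove logarithmic regret bounds. Merlis and Mannor [3] and Liu et al. [4] use variance information to reduce the dependence of combinatorial bandit regret on the size of an action. Hu and Ghuge [5] obtain near-optimal $\sqrt T$ regret for a broad class of adaptive stochastic optimization problems. These works allow real-valued parameters, whereas our rate relies on the sizes being integers.

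Bubeck et al. [6] study a single long discovery process, in which a member is rewarded only once. Jain et al. [8] study the identification of the largest community, and show that pairwise collision detection is suboptimal for that task.

Several of our tools are standard. The gain from rounding the estimate of an integer parameter goes back to Hammersley [9]. Pairing chosen items with omitted optimal items is the usual device for matroid bandits [10]. Our lower bounds follow the change-of-measure method [11, 12].

## 6 Future Work

We have determined the leading term of the minimax regret, but not the additive term. In the non-adaptive version our bounds on it differ by a factor $\ln m$ when $K\ge2m$. In the adaptive version we do not know whether any term linear in $K$ is necessary. It would also be interesting to attain Theorem 1 without knowing $T$, and to find the optimal coefficient of $\ln T$ on every instance.

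# Supplementary Materials

## A Properties of the Size Estimator

Fix a community, drop its index, and let $V=\mu W$. Then $\tilde d/d=(1+\rho(X))V/X$. The *error* of the estimate is $\eta=\ln(\bar d/d)$.

Since $d$ is an integer, $|\bar d-d|\le2|\tilde d-d|$, and the two differences have the same sign when $\bar d\ne d$. Hence, for $0<\epsilon\le1/2$,
$$\eta>\epsilon/2\ \Rightarrow\ \tilde d/d\ge1+\epsilon/8,\qquad \eta<-\epsilon/2\ \Rightarrow\ \tilde d/d\le1-\epsilon/8. \tag{1}$$
Integrality also gives
$$\eta\ne0\ \Rightarrow\ |\eta|\ge\ln(1+\mu)\ge\mu/2. \tag{2}$$
The function $\rho$ is nonincreasing, and $\rho(L)\le1/6$ because $\alpha\le T^{1/3}$.

**Lemma 2.** *For $x>0$ and $0<\delta<1$,*
$$\Pr\{\text{at some time, }X\ge x\text{ and }|V/X-1|\ge\delta\}\le2\exp(-x\delta^2/4).$$

*Proof.* Each visit increases $V$ by the conditional probability that it increases $X$. Therefore $\exp(\theta X-(\exp(\theta)-1)V)$ is a nonnegative supermartingale with initial value $1$, for every real $\theta$. By Ville's maximal inequality, the exponent ever reaches $s$ with probability at most $\exp(-s)$.

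If $V\le(1-\delta)X$, the exponent for $\theta=-\ln(1-\delta)$ is at least $X(-\ln(1-\delta)-\delta)\ge X\delta^2/2$. If $V\ge(1+\delta)X$, the exponent for $\theta=-\ln(1+\delta)$ is at least $X(\delta-\ln(1+\delta))\ge X\delta^2/4$. ∎

**Lemma 3.** *Consider only times at which $X\ge L$. Let $0<\epsilon\le1/2$ and $\beta(\epsilon)=1+\ln^+(\alpha\epsilon)$.*

*(a) The probability that $|\eta|>1/2$ at some time is at most $2/(KT)$.*

*(b) Let $X^*(\epsilon)$ be the largest value of $X$ at a time when $|\eta|>\epsilon/2$, or $0$ if there is no such time. Then $\mathbb E[X^*(\epsilon)]\lesssim\beta(\epsilon)/\epsilon^2$.*

*(c) The probability that $\eta<-\epsilon/2$ at some time is $\lesssim\min\{1,(\alpha\epsilon)^{-3}\}$.*

*Proof.* (a) Apply Lemma 2 with $x=L$ and $\delta=1/8$. Outside an event of probability $2\exp(-L/256)\le2/(KT)$, we always have $\tilde d/d\in[7/8,21/16]$. Then $\bar d/d\in[3/4,13/8]$, so $|\eta|\le1/2$.

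(b) Let $x_\epsilon=2^{18}\beta(\epsilon)/\epsilon^2$. If $X\ge x_\epsilon$, then $\ln^+(\alpha^2/X)\le2\ln^+(\alpha\epsilon)$, and so $\rho(X)\le\epsilon/32$. By (1), $|\eta|>\epsilon/2$ then forces $|V/X-1|\ge\epsilon/32$. Lemma 2 gives $\Pr\{X^*(\epsilon)\ge x\}\le2\exp(-x\epsilon^2/4096)$ for all $x\ge x_\epsilon$. Integrating over $x$ proves the claim.

(c) Suppose that $\eta<-\epsilon/2$ at a time when $X\in[x/2,x)$, where $x$ is a power of two. By (1), $V/X\le(1-\epsilon/8)/(1+\rho(x))$. Hence $1-V/X\ge\delta:=\max\{\epsilon/8,\rho(x)/2\}$. Since $\delta^2\ge\epsilon^2/128+\rho(x)^2/8$, Lemma 2 bounds the probability of this event by
$$2\exp(-x\delta^2/8)\le2\,(x/\alpha^2)^{3/2}\exp(-x\epsilon^2/1024).$$
The sum over all powers of two is $\lesssim(\alpha\epsilon)^{-3}$. ∎

## B Reward Gap in One Round

For the analysis, number the communities so that $d_1\ge\dots\ge d_m$. Fix a round after the warm-up. First visits have score $0$ and all other visits have positive score, so the $m$ first visits are selected first.

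For $\tau\le k_i+1$, let $\hat q_{i,\tau}$ be the score of $C_i$ when $(i,\tau)$ is its next item. Let $\eta_{i,\tau}$ be the error of the estimate used in that score. Writing $\eta^+$ and $\eta^-$ for the positive and negative parts, we have
$$\exp(-\eta_e^+)\,q_e\le\hat q_e\le\exp(\eta_e^-)\,q_e. \tag{3}$$
In the adaptive version this holds because $\hat q_e=\exp(-\eta_e)q_e$. In the non-adaptive version it holds because $\mu\mapsto1-(1-\mu)^{\tau-1}$ is nondecreasing and concave on $[0,1]$ and vanishes at $0$.

Call the round *regular* if all these errors satisfy $|\eta_e|\le1/2$. For the rest of this section the round is regular.

### B.1 Charging scheme

A *scale* is a number $\epsilon\in\{2^{-1},2^{-2},\dots\}$. An item $e$ has scale $\epsilon$ if $\epsilon/2<|\eta_e|\le\epsilon$. Call $(i,\epsilon)$ *active* if some item $(i,\tau)$ with $2\le\tau\le k_i+1$ has scale $\epsilon$. By (2), this requires $\epsilon\ge\mu_i/2$.

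For active $(i,\epsilon)$, let $\sigma$ be the largest such $\tau$, and define
$$v_i(\epsilon)=\sum_{\tau\le\min\{\sigma,k_i\}}(q_{i,\tau}+z_{i,\tau}),\qquad z_{i,\tau}=1-(y_{i,\tau+1}-y_{i,\tau}).$$
Here $z_{i,\tau}$ equals $q_{i,\tau}$ in the non-adaptive version, and it is the collision indicator in the adaptive version. If $k_i=1$, then $v_i(\epsilon)=0$. We also set $v_i(\epsilon)=0$ for inactive pairs, and in warm-up and irregular rounds.

Choose $S^*$ by sorting the items by cost. Break ties in favor of played items, then of smaller $i$, then of smaller $\tau$. Both $S$ and $S^*$ contain all first visits and consist of an initial segment of each community's items.

Match $S\setminus S^*$ with $S^*\setminus S$ arbitrarily. Then $\Gamma$ is the sum of $q_e-q_f$ over the matched pairs $(e,f)$. By the tie-breaking rule, each of these differences is positive.

Consider a matched pair with $e$ in $C_i$ and $f$ in $C_j$. Necessarily $i\ne j$. Let $f'$ be the next item of $C_j$ at the moment when $e$ was selected. Its index lies in $[2,k_j+1]$, and $\hat q_e\le\hat q_{f'}$. By (3),
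$$q_{f'}\le q_f\le\lambda^*\le q_e\le\exp(\eta_e^++\eta_{f'}^-)\,q_{f'}. \tag{4}$$
In particular, $\eta_e^+$ and $\eta_{f'}^-$ are not both zero. We charge the amount $q_e-q_f$ as follows.

- If $\eta_e^+\ge\eta_{f'}^-$, it is an *over-charge* to $(i,\epsilon)$, where $\epsilon$ is the scale of $e$.
- Otherwise it is an *under-charge* to $(j,\epsilon)$, where $\epsilon$ is the scale of $f'$.

In either case the charged pair is active, and
$$q_e\le\exp(2\epsilon)\,q_{f'}\le(1+4\epsilon)\,q_{f'}. \tag{5}$$

### B.2 Bounding the charges

**Lemma 4.** *Let $(i,\epsilon)$ be active and $v=v_i(\epsilon)$. Given all observations up to the end of the round, the expected total charge to $(i,\epsilon)$ is*

*(a) $\lesssim\epsilon\sqrt{\mu_iv}+(\epsilon^2+\lambda\epsilon)v$, and in particular $\lesssim\epsilon v$, if $k_i\ge2$;*

*(b) $\lesssim\epsilon^2\,\mathbf 1\{i\le n,\ \eta_{i,2}<-\epsilon/2\}$ if $k_i=1$.*

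*Proof.* Drop the index $i$ and write $y=y_\sigma$. Since $y_1=0$ and the increments of $y_\tau$ are at most $1$,
$$v\ge\mu\sum_{\tau<\sigma}y_\tau\ge\mu\sum_{l\ge1}(y-l)^+\ge\mu(y-1)^2/2 .$$
If $k\ge2$, then also $v\ge q_2=\mu$. Therefore
$$k\ge2\ \Rightarrow\ \mu\le v\ \text{ and }\ \mu y^2\le2\mu(y-1)^2+2\mu\le6v. \tag{6}$$

*Over-charges.* These occur only if $k\ge2$. The items $e$ involved have index at most $\min\{\sigma,k\}$, so if there is one, then $\lambda^*\le\mu y$. By (4) and (5), their costs lie in $[\lambda^*,(1+4\epsilon)\lambda^*]$, and each charge is at most $4\epsilon\lambda^*$. If $\tau_1$ and $\tau_2$ are their smallest and largest indices, their number is at most
$$1+\tau_2-\tau_1=1+(y_{\tau_2}-y_{\tau_1})+\sum_{\tau_1\le\tau<\tau_2}z_\tau\le1+4\epsilon y+v.$$
Using $\lambda^*\le\min\{\mu y,\lambda\}$, the over-charges total at most
$$4\epsilon\mu y(1+4\epsilon y)+4\lambda\epsilon v. \tag{7}$$

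*Under-charges.* If there is one, then $q_{f'}\le\mu y\le q_f\le\lambda$. So we may assume $\mu y\le\lambda$, an event determined by the observations. Put $u=\min\{1,(1+4\epsilon)\mu y\}$. By (5), $q_e\le u$ for every pair involved. Hence the under-charges total at most $\sum_{\tau>k}(u-q_\tau)^+$.

Let $\theta=8\epsilon\mu y$ if $\mu y\le1/2$, and $\theta=1$ otherwise. The ratio $(u-q)/(1-q)$ is nonincreasing in $q$ and at most $1$. Thus $u-q\le\theta(1-q)$ for $q\in[\mu y,u)$.

Given the observations, the outcomes of the unplayed items are still independent and uniform. Taking conditional expectations,
$$\mathbb E\sum_{\tau>k}(u-q_\tau)^+\le\theta\,\mathbb E\sum_{\tau>k}(y_{\tau+1}-y_\tau)\mathbf 1\{y_\tau<ud\}\le\theta(ud+1-y)\le\theta(1+4\epsilon y).$$
If $\mu y>1/2$, then $\lambda>1/2$ and $\epsilon y\ge\mu y/2>1/4$. It follows that $1+4\epsilon y\le8\epsilon y\le32\lambda\epsilon\mu y^2$. So in both cases the expected under-charges total at most
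$$8\epsilon\mu y(1+4\epsilon y)+32\lambda\epsilon\mu y^2. \tag{8}$$

Part (a) follows from (6), (7) and (8).

If $k=1$, then $\sigma=2$ and $y=1$, so (8) is $\lesssim\epsilon\mu\le2\epsilon^2$. An under-charge then requires $f'=(i,2)$, and hence $\eta_{i,2}<-\epsilon/2$. It also requires $(i,2)\in S^*\setminus S$. Every item $(j,2)$ with $j<i$ precedes $(i,2)$ in our order, so $m+i\le K$, which gives $i\le n$. This proves (b). ∎

**Lemma 5.** *In the non-adaptive version, a charge to $(i,\epsilon)$ requires $\epsilon\ge\Delta_{\min}/(4\lambda)$. If $k_i\ge2$, it requires $\epsilon\ge\Delta^i_{\min}/(4\lambda)$.*

*Proof.* Let $(e,f)$ be the matched pair, and let $\boldsymbol k^*$ be the optimal allocation given by $S^*$. Move one visit of $\boldsymbol k^*$ from the community of $f$ to the community of $e$. This removes an item of $S^*\setminus S$ of cost at least $q_f$, and adds an item of $S\setminus S^*$ of cost at most $q_e$. The gap of the new allocation is therefore positive and at most $q_e-q_f\le4\epsilon\lambda$.

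The new allocation gives $C_i$ either $k_i^*+1\ge2$ visits (over-charge) or $k_i^*-1\ge k_i$ visits (under-charge). Both claims follow. ∎

## C Proofs of the Upper Bounds

### C.1 Supporting lemmas

**Lemma 6.** *The warm-up and irregular rounds contribute $\lesssim m\ln T+K\ln m$ to the regret.*

*Proof.* The regret of the warm-up is at most its expected number of collisions. Call a community *cold* in a round if $X_i<L$ at the start of that round. During the warm-up, only cold communities can collide. Each community has fewer than $L$ collisions before its last cold round.

Order the communities by their last cold round, latest first. At least $l$ communities are cold in the last cold round of the $l$-th one, so it has at most $\lceil(K-m)/l\rceil$ collisions in that round. The total is at most $mL+m+K(1+\ln m)$. This is of the claimed order, because $m\ln K\le m\ln m+K$.

By Lemma 3(a), some round is irregular with probability at most $2m/(KT)$. Since $\Gamma\le K$, such rounds contribute at most $2m$. ∎

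Let $A_i(\epsilon)$ be the expected sum of $v_i(\epsilon)$ over all rounds. Clearly $A_i(\epsilon)\le2KT$.

**Lemma 7.** *There are numbers $b_i\ge1$ with $\sum_ib_i\le7K$ such that $A_i(\epsilon)\lesssim\beta(\epsilon)/\epsilon^2+b_i$ for all $i$ and all scales $\epsilon$.*

*Proof.* *Adaptive version.* Take the last regular round in which $(i,\epsilon)$ is active, and the moment when $C_i$ has received $\sigma-1$ visits in that round. At this moment $X_i\le X_i^*(\epsilon)$. Also $V_i/X_i\le\tilde d_i/d_i\le\exp(1/2)+1/2<3$.

Each visit increases $V_i+X_i$ by its value of $q+z$. All visits counted in the terms $v_i(\epsilon)$, except at most one, precede this moment. So these terms sum to at most $4X_i^*(\epsilon)+2$. Lemma 3(b) gives the claim with $b_i=1$.

*Non-adaptive version.* Since $\ln2>1/2$, in a regular round $\bar d_i=1$ if and only if $d_i=1$. Communities of size $1$ are thus never active, and we give them $b_i=1$.

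Now let $d_i,d_j\ge2$, and put $a_i=-\ln(1-1/\bar d_i)\in[1/\bar d_i,2/\bar d_i]$. The greedy rule gives $(k_i-1)a_i\le k_ja_j$. In a regular round this implies $(k_i-1)d_j\le6k_jd_i$. Summing over $j$,
$$k_i\le b_i:=1+\frac{6Kd_i}{\sum_{j:d_j\ge2}d_j},$$
and $\sum_ib_i\le m+6K\le7K$.

Whether a round is regular with $(i,\epsilon)$ active is determined before the round begins. In such a round, $v_i(\epsilon)$ is twice the conditional expected increase of $X_i$. Each such round starts with $X_i\le X_i^*(\epsilon)$ and adds at most $b_i$. Therefore $A_i(\epsilon)\le2\,\mathbb E[X_i^*(\epsilon)]+2b_i$, and Lemma 3(b) applies. ∎

### C.2 Proof of Theorem 1

By Lemmas 1 and 6, it remains to bound the expected charges. All sums over $\epsilon$ are over scales with $\epsilon\ge\mu_i/2$.

*Charges with $k_i=1$.* By Lemmas 4(b) and 3(c), their total is
$$\lesssim\sum_{i\le n}\sum_\epsilon T\epsilon^2\min\{1,(\alpha\epsilon)^{-3}\}\lesssim nT/\alpha^2. \tag{9}$$

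*Charges with $k_i\ge2$ and $\epsilon\ge1/\alpha$.* By Lemmas 4(a) and 7, community $i$ receives
$$\lesssim\sum_{\epsilon\ge1/\alpha}\epsilon A_i(\epsilon)\lesssim b_i+\alpha\sum_{\epsilon\ge1/\alpha}\frac{1+\ln(\alpha\epsilon)}{\alpha\epsilon}\lesssim b_i+\alpha .$$

*Charges with $k_i\ge2$ and $\epsilon<1/\alpha$.* Here $A_i(\epsilon)\lesssim\epsilon^{-2}+b_i$. We bound the three terms of Lemma 4(a) separately.

First, since $\epsilon\ge\mu_i/2$,
$$\sum_{\epsilon<1/\alpha}\lambda\epsilon A_i(\epsilon)\lesssim\lambda d_i+b_i .$$

Second, there are $O(\ln(KT))$ scales above $(KT)^{-1/2}$. Using $A_i(\epsilon)\le2KT$ for the smaller ones,
$$\sum_{\epsilon<1/\alpha}\epsilon^2A_i(\epsilon)\lesssim\ln(KT)+b_i .$$

Third, $\mu_i\le2\epsilon$ and the AM–GM inequality give
$$\epsilon\sqrt{\mu_iv}\le\sqrt2\,\epsilon^{3/2}\sqrt v\le\epsilon^{5/2}\alpha^{3/2}v+\epsilon^{1/2}\alpha^{-3/2}.$$
Let $s_i$ be the expected number of rounds with $k_i\ge2$. Summed over these rounds and over $\epsilon<1/\alpha$, the right side has expectation
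$$\lesssim\sum_{\epsilon<1/\alpha}\Big(\epsilon^{1/2}\alpha^{3/2}+\epsilon^{5/2}\alpha^{3/2}b_i+\epsilon^{1/2}\alpha^{-3/2}s_i\Big)\lesssim\alpha+b_i+s_i/\alpha^2 .$$

Every community is visited in every round, so at most $n$ communities have $k_i\ge2$. Thus $\sum_is_i\le nT$. Also $\sum_i\lambda d_i\le K$ and $\sum_ib_i\le7K$. Adding all contributions,
$$\mathrm{Reg}_{\boldsymbol d}(T)\lesssim m\alpha+nT/\alpha^2+m\ln T+K\ln m .$$
Since $nT\le m\alpha^3$, we have $nT/\alpha^2\le m\alpha$ and $\ln T\le\ln m+3\alpha$. Finally, $m\alpha\le m+m^{2/3}(nT)^{1/3}$. ∎

### C.3 Proofs of Theorems 3 and 5

Suppose that charges to $C_i$ occur only at scales $\epsilon\ge\epsilon_i$ when $k_i\ge2$, and only at scales $\epsilon\ge\epsilon_i'$ when $k_i=1$.

Since $\beta(\epsilon)\lesssim\ln T$, Lemmas 4(a) and 7 bound the charges of the first kind by a constant times $(\ln T)/\epsilon_i+b_i$. The charges of the second kind vanish for $i>n$. For $i\le n$, the inner sum in (9) is $\lesssim T/(\alpha^3\epsilon_i')\le m/(n\epsilon_i')$. Together with Lemma 6,
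$$\mathrm{Reg}_{\boldsymbol d}(T)\lesssim\sum_{i=1}^m\Big(1+\frac1{\epsilon_i}\Big)\ln T+\frac mn\sum_{i\le n}\frac1{\epsilon_i'}+K\ln m .$$
Theorem 5 follows with $\epsilon_i=\epsilon_i'=\mu_i/2$. By Lemma 5, Theorem 3 follows with
$$\epsilon_i=\max\{\mu_i/2,\ \Delta^i_{\min}/(4\lambda)\},\qquad \epsilon_i'=\max\{\mu_i/2,\ \Delta_{\min}/(4\lambda)\}.\qquad∎$$

## D Proofs of the Lower Bounds

### D.1 The hard instances

Fix integers $d\ge110$ and $1\le r\le\min\{m-1,K-m\}$, and put $h=K-m+1-r\ge1$. For $G\subseteq[m-1]$, define an instance by
$$d_i=d+11\ \ (i\in G),\qquad d_i=d\ \ (i\in[m-1]\setminus G),\qquad d_m=h(d+1).$$
The role of $C_m$ is to absorb the surplus budget.

Fix a learning algorithm. Let $P_G$, $\mathbb E_G$ and $R_G$ be the law of its history, the corresponding expectation, and its regret on this instance. Let $p_i$ be the fraction of rounds in which $C_i$ is visited at least twice.

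**Lemma 8.** *If $|G|=r-1$, then, with sums over $i\in[m-1]\setminus G$,*
$$\sum_i\mathbb E_G[p_i]\le\frac{2d^2R_G}{T},\qquad\sum_i\mathrm{KL}(P_G,P_{G\cup\{i\}})\le\frac{121R_G}{d}.$$

*Proof.* The following $K$ items always cost at most $1/(d+1)$: the first visits to $C_1,\dots,C_{m-1}$, the second visits to the communities in $G$, and the first $h+1$ visits to $C_m$. Thus $\lambda^*\le1/(d+1)$.

Let
$$g(c)=\frac cd-\frac1{d+1}=\frac{c-1}{d}+\frac1{d(d+1)}.$$
We have $\Gamma\ge\sum_{e\in S}(q_e-\lambda^*)^+$. Since $g$ is affine, Lemma 1 shows in both versions that
$$R_G\ge\mathbb E_G\sum g(c_{i,\tau}), \tag{10}$$
where the sum is over all played items of all rounds with $i\in[m-1]\setminus G$ and $\tau\ge2$. Every term is at least $1/(2d^2)$, which gives the first claim.

Given a collision, the repeated member is uniform among those already met, whatever the size of the community. So by the chain rule, $\mathrm{KL}(P_G,P_{G\cup\{i\}})$ is the expected sum of the divergences of the collision indicators over the visits to $C_i$. First visits contribute nothing.

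The Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. Hence a visit with $c_{i,\tau}=c\in[1,d]$ contributes
$$\mathrm{kl}\Big(\frac cd,\frac c{d+11}\Big)\le\frac{121c}{d^2(d+11-c)}\le\frac{121}{d}\,g(c).$$
The last step is immediate for $c=1$. For $c\ge2$, the middle term is at most $11c/d^2\le22(c-1)/d^2$. Now (10) gives the second claim. ∎

**Lemma 9.** *If $|G|=r$, then*
$$\sum_{i\in G}\mathbb E_G[1-p_i]\le\frac{d^2R_G}{T}+\frac r8 .$$
*In the non-adaptive version the term $r/8$ can be omitted.*

*Proof.* Fix a round and let $\nu=1/(d+11)$. Since $d\ge110$, we have $\nu\le1/d-10/d^2$. Call an item *cheap* if its cost is below $\nu+d^{-2}$. We count the cheap items.

In a community of size $d$, only the first visit is cheap.

For $C_m$, the quantity $h-y_{m,h+1}$ is nonnegative and has mean at most $\binom h2/d_m\le h/(2d)$. So the event $E=\{h-y_{m,h+1}\le8h/d\}$ has probability at least $15/16$, and it is certain in the non-adaptive version. On $E$,
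$$q_{m,h+1}\ge\frac{1-8/d}{d+1}\ge\frac1d-\frac9{d^2}\ge\nu+d^{-2},$$
so $C_m$ has at most $h$ cheap items.

Let $Z$ be the number of cheap items $(i,\tau)$ with $i\in G$ and $\tau\ge3$. Such an item has $y_{i,\tau}<3/2$. Hence $Z=0$ in the non-adaptive version, and $\mathbb E[Z]\le r\sum_{l\ge1}\nu^l\le r/16$ in the adaptive version.

On $E$ there are thus at most $(m-1)+r+h+Z=K+Z$ cheap items. Let $a$ be the number of unplayed items $(i,2)$ with $i\in G$. These items are cheap and cost exactly $\nu$. So on $E$, the set $S$ contains at least $a-Z$ items that are not cheap. Exchanging them for these unplayed items shows that $\Gamma\ge(a-Z)/d^2$.

In all cases, $a\le d^2\Gamma+Z+r\mathbf 1\{E^c\}$. Take expectations and average over the rounds. ∎

### D.2 Proof of Theorem 2

Take $r=\lceil n/2\rceil$, so that $m-r\ge m/3$. Let $R=\sup_{\boldsymbol d}\mathrm{Reg}_{\boldsymbol d}(T)$, and suppose that $R\le nT/(32d^2)$.

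Choose a uniformly random $(r-1)$-subset $G$ of $[m-1]$, and choose $i$ uniformly among the $m-r$ remaining indices. Then $G\cup\{i\}$ is a uniform $r$-subset, and $i$ is uniform within it. Averaging over $(G,i)$, Lemmas 8 and 9 give
$$\operatorname{avg}\mathbb E_G[p_i]\le\frac{2d^2R}{T(m-r)}\le\frac3{16},\qquad\operatorname{avg}\mathbb E_{G\cup\{i\}}[1-p_i]\le\frac{d^2R}{rT}+\frac18\le\frac3{16}.$$
Since $p_i\in[0,1]$, the average total variation distance between $P_G$ and $P_{G\cup\{i\}}$ is at least $5/8$. Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$, Jensen's inequality and Lemma 8 yield
$$\frac{25}{32}\le\operatorname{avg}\mathrm{KL}(P_G,P_{G\cup\{i\}})\le\frac{121R}{d(m-r)}\le\frac{363R}{md}.$$
We have shown that, for every integer $d\ge110$,
$$R\ge\min\{nT/(32d^2),\ md/500\}.$$
Take $d=\lceil110\alpha\rceil$. Since $m\alpha\ge nT/\alpha^2$,
$$R\gtrsim nT/\alpha^2=\min\{nT,\ m^{2/3}(nT)^{1/3}\}.$$

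For the last claim, the first allocation of a non-adaptive algorithm does not depend on the instance. Pick $i$ with $\mathbb E[k_i]\le K/m$, give all other communities size $1$, and let $d_i\to\infty$. The optimal reward of a round tends to $K$, while the algorithm's expected first reward is at most $K/m+m-1$. The difference is $(K-m)(1-1/m)\ge(K-m)/2$. ∎

### D.3 Proof of Theorem 4

The instance is the case $r=1$, $G=\emptyset$ of Section D.1. Fix $i<m$. By consistency, Lemmas 8 and 9, and Markov's inequality,
$$P_\emptyset(p_i\ge1/2)+P_{\{i\}}(p_i<1/2)\le T^{-1+o(1)}.$$
The Bretagnolle–Huber inequality [12, Theorem 14.2] states that $P(A)+Q(A^c)\ge\frac12\exp(-\mathrm{KL}(P,Q))$ for all probability measures $P,Q$ and events $A$. Hence $\mathrm{KL}(P_\emptyset,P_{\{i\}})\ge(1-o(1))\ln T$. Summing over $i$ and applying Lemma 8 proves the lower bound.

For the second claim, $D\ge(K-1)d$ gives $\lambda\le2/d$. The optimal allocation is $(1,\dots,1,h+1)$, and every other allocation is of one of two kinds.

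- It visits some $C_i$ with $i<m$ twice. Then its gap is at least $g(1)\ge1/(2d^2)$.
- It replaces first visits by further visits to $C_m$. Then its gap is at least $q_{m,h+2}\ge1-\exp(-1/(d+1))\ge1/(2d)$.

Thus $\lambda/\Delta^i_{\min}\le4d$ for every $i$, and the coefficient in Theorem 3 is $O(md)$. ∎
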